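\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proofsketch}{\begin{IEEEproof}[Proof sketch]}{\end{IEEEproof}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Index-Based Threshold Scheduling for Any Number of Modalities over Lossy Channels with Random Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to schedule $M$ modalities when the error of a remote predictor is an arbitrary bounded function of their Ages of Information (AoI), truncated at $K$. Zhang, Sun, and Ji showed that an index-based threshold policy is optimal for two modalities on a reliable channel with fixed transmission times. We extend this theorem to every $M$, to packet losses, to random transmission times, and to simultaneous transmissions. All modalities still share one threshold. In general the index involves a potential function, and our main result constructs such a function without solving a Bellman equation: $N$ acyclic sweeps and a scalar root give a policy within $1/\lfloor N/(M+1)\rfloor$ of optimal, relative to the range of the error. This bound is independent of $K$ and of the channel. We also show that, on a single channel with bounded delay, $\widetilde O(K^{M-2})$ evaluations of the error function suffice to find an $\varepsilon$-optimal policy. In the reliable fixed-time model the total running time is $\widetilde O(K^{M-2})$ as well, whereas the earlier algorithm spends order $K^{M-1}$ on each iteration. The exponent $M-2$ is optimal.
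\end{abstract}

\section{Introduction}

A vehicle or robot that is monitored over a network reports several kinds of data, such as video, range measurements, and control signals. The remote predictor fuses the latest feature of each kind. Since the network cannot keep all features fresh, the quality of the prediction depends on the order in which they are sent.

For stationary signals and signal-agnostic scheduling, the expected inference error is a function $L$ of the AoI vector~\cite{SS22}. It need not be monotone or separable. Zhang, Sun, and Ji~\cite{ZSJ} minimized its time average on a reliable channel with fixed transmission times. For $M=2$, their main theorem says to repeat a modality until its index reaches a threshold, which is common to both modalities and is the root of a scalar equation.

Their proof uses the fact that every switch to a given modality leads to the same AoI vector. A third modality, a lost packet, or a random delay destroys this property. For $M>2$ they use policy iteration, with no bound on the number of iterations, and they leave unreliable and multi-channel systems open. We therefore ask:

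\emph{How much of the two-modality solution survives when a switch no longer erases the past, and at what computational cost?}

Our contributions are as follows.
\begin{itemize}
\item For every $M$, and for arbitrary losses and delays of finite mean, an index-based threshold policy with one common threshold is optimal. The index is defined from a potential function. We construct potentials by a finite recursion whose error after $N$ sweeps is at most $1/\lfloor N/(M+1)\rfloor$, uniformly in $K$, $L$, and the channel (Theorem~\ref{thm:main}). The rate at which the threshold converges is sharp up to a factor $(M+1)/M$ (Proposition~\ref{prop:tight}).
\item In the two-modality setting of~\cite{ZSJ}, the potential cancels and their policy is recovered. For two modalities with a common loss and delay law, comparing one scalar function of each age is exactly optimal, even for non-separable $L$ (Proposition~\ref{prop:two}).
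\item On a single lossy channel with bounded delay, $\widetilde O(K^{M-2})$ of the $K^M$ values of $L$ suffice to find an $\varepsilon$-optimal policy. In the model of~\cite{ZSJ}, the whole computation takes $\widetilde O(K^{M-2})$ time. We prove a matching lower bound (Theorem~\ref{thm:fast}).
\end{itemize}
Errors are additive, with $L$ scaled to $[0,1]$. The notation $\widetilde O$ hides a polynomial in $M$, $1/\varepsilon$, $\log K$, the delay bound, and the inverse success probability.

\section{Related Work}

\begin{table*}[t]
\centering
\caption{Guarantees for a general function of the AoI vector.}
\label{tab:compare}
\begin{tabular}{|l|l|l|l|}
\hline
Work & Modalities & Channel & Result\\ \hline
\cite{STCB} & $2$ & Reliable, unit times & Optimal cyclic policy\\
\cite{ZSJ} & $2$ & Reliable, fixed times & Optimal index-based threshold policy\\
\cite{ZSJ} & Any & Reliable, fixed times & Optimal policy, $O(M^3K^{M-1})$ time per iteration\\ \hline
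Theorem~\ref{thm:main} & Any & Losses, random times, parallel links & Optimal index-based threshold policy; error $O(M/N)$ after $N$ sweeps\\
Theorem~\ref{thm:fast} & Any & Single link, losses, bounded times & Error $\varepsilon$ from $\widetilde O(K^{M-2})$ values of $L$\\
Theorem~\ref{thm:fast} & Any & Reliable, fixed times & Error $\varepsilon$ in total time $\widetilde O(K^{M-2})$; optimal exponent\\ \hline
\end{tabular}
\end{table*}

\textbf{AoI penalty functions.} Index-based threshold policies for a non-monotone penalty of a single source are due to Shisher and Sun~\cite{SS22}. Expressing a stopping rule through a ratio of cost to time goes back to Gittins~\cite{Gittins}, and the root equation is Dinkelbach's method~\cite{Dink}. We use both ideas.

\textbf{Multiple sources.} Tripathi and Modiano~\cite{TM} studied index policies for sums of monotone age functions. Shisher \emph{et al.}~\cite{STCB} solved the two-source problem with a joint penalty on a reliable unit-time channel. For more sources, they used a separable approximation whose guarantee depends on weak correlation. The closest work is~\cite{ZSJ}, from which we take the problem, the two-modality index, and the switching states. Table~\ref{tab:compare} compares the results.

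\textbf{Average-cost algorithms.} General bounds for multichain value iteration scale with the size of the relative value function~\cite{LR,ZC}, whose span can be of order $K$ here. We remove this factor by measuring the horizon in refreshes of the oldest feature. The analysis adapts the shifting technique of Hochbaum and Maass~\cite{HM}. Laforgue \emph{et al.}~\cite{LCCG} used a related approximation by repeated blocks for bandits whose reward depends only on the state of the played arm. Our fastest algorithm calls the negative-cycle algorithm of~\cite{BNW}.

\section{System Model and Problem Formulation}

\subsection{Channel and Age of Information}
Let $M,K\ge2$, $\mathcal M=\{1,\dots,M\}$, and $\mathcal K=\{1,\dots,K\}^M$. At epochs $0=S_0<S_1<\cdots$, the scheduler chooses a decision from a finite set $\mathcal D$ with $|\mathcal D|\ge2$. Decision $d$ produces an \emph{outcome} $(Y,Z)$, drawn independently of the past from a known law that depends only on $d$. Here $Y$ is the duration of the transmission, a positive integer with mean $\mu_d<\infty$, and $Z\subseteq\mathcal M$ is the set of delivered modalities. The outcome is observed at the next epoch, $Y$ slots later.

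Write $\wedge$ for the componentwise minimum. If a transmission starts with AoI vector $\bd\in\mathcal K$, the AoI vector $t<Y$ slots later is $(\bd+t\one)\wedge K$. At the next epoch it is $\bd'$, where
\begin{equation}
\delta'_m=\begin{cases}Y\wedge K,&m\in Z,\\(\delta_m+Y)\wedge K,&m\notin Z.\end{cases}
\end{equation}
A decision may select several modalities, so synchronized parallel channels are included. Two special cases have names.
\begin{itemize}
\item \emph{Single-channel model:} $\mathcal D=\mathcal M$ and $Z\subseteq\{d\}$.
\item \emph{Deterministic model:} in addition, $Z=\{d\}$ and $Y=T_d$ is a constant.
\end{itemize}
The latter is the model of~\cite{ZSJ}. Its preprocessing times and modality-dependent truncation levels are absorbed into $L$ by shifting and capping the arguments.

\subsection{Problem Formulation}
The inference error is any function $L:\mathcal K\to[0,1]$. The expected cost of one transmission is
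\[
c(\bd,d)=\E_d\sum_{t=0}^{Y-1}L\bigl((\bd+t\one)\wedge K\bigr).
\]
Policies may be randomized and history-dependent. Let $C(T)$ be the total error in slots $0,\dots,T-1$. For a policy $\pi$ started at $\bd$, define
\[
\bar L_\pi(\bd)=\limsup_{T\to\infty}\frac{\E_\pi C(T)}{T},\qquad g=\inf_{\pi,\bd}\bar L_\pi(\bd).
\]
A policy \emph{achieves} $\beta$ if $\bar L_\pi(\bd)\le\beta$ for all $\bd$. It is \emph{$\varepsilon$-optimal} if it achieves $g+\varepsilon$, and \emph{optimal} if it achieves $g$.

We write $\bd_i$ and $d_i$ for the AoI vector and decision at epoch $S_i$. If one decision $d$ is repeated, the law of $\bd_K$ does not depend on $\bd_0$. We put $g_d=\E c(\bd_K,d)/\mu_d$ for the cost rate of this fixed-decision policy.

\section{Problem Reformulation}

We first reduce the design of a policy to the construction of a potential. We then give a recursion that produces potentials.

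\subsection{Potentials and the Index}
For $V:\mathcal K\to\mathbb R$ and $\beta\ge0$, let
\[
Q(\bd,d)=c(\bd,d)-\beta\mu_d+\E_dV(\bd').
\]
\begin{definition}
$V$ is a \emph{$\beta$-potential} if $V(\bd)\ge\min_dQ(\bd,d)$ for all $\bd$. Its \emph{greedy policy} is a stationary policy that chooses a minimizer of $Q(\bd,\cdot)$.
\end{definition}

Let $B_d(\bd)=\min_{e\ne d}Q(\bd,e)$ be the cost of leaving decision $d$. The \emph{index} of $d$ is
\begin{equation}\label{eq:index}
\gamma_d(\bd)=\inf_{\tau\ge1}
\frac{\E\bigl[\sum_{i<\tau}c(\bd_i,d)+B_d(\bd_\tau)\bigr]-B_d(\bd)}{\mu_d\,\E\tau},
\end{equation}
where $d$ is repeated from $\bd_0=\bd$ and $\tau$ ranges over bounded stopping times.

The \emph{index-based threshold policy} $\pi(V,\beta)$ repeats its previous decision $d$ while $\gamma_d(\bd)<\beta$. When $\gamma_d(\bd)\ge\beta$, it switches to a decision attaining $B_d(\bd)$. The initial ``previous decision'' is arbitrary. As in~\cite{ZSJ}, one degenerate case is handled separately: if $\min_dg_d\le\beta$, the policy repeats a minimizer of $g_d$ forever.

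\begin{lemma}\label{lem:potential}
If $V$ is a $\beta$-potential, then both its greedy policy and $\pi(V,\beta)$ achieve $\beta$.
\end{lemma}
\begin{proofsketch}
The index rule solves a stopping problem whose value is at most $V$, and a drift argument applies. Appendix~\ref{app:potential} has the full proof.
\end{proofsketch}

\subsection{Drops and Sweeps}
The largest age keeps growing until an oldest modality is delivered. To preserve this property at the truncation level, we add a clock. An \emph{extended state} is a pair $x=(\bd,z)$ with $z\in\{0,\dots,K-1\}$, where $z=0$ unless $\max\bd=K$. There are at most $(M+1)K^M$ such states. The clock evolves as
\[
z'=\begin{cases}z+Y,&\max\bd=\max\bd'=K,\ z+Y<K,\\0,&\text{otherwise.}\end{cases}
\]
The \emph{height} of $x$ is $\max\bd+z$. A transmission is a \emph{drop} if it does not increase the height.

Fix $\beta$, set $W_0\equiv0$, and for $j\ge1$ define
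\begin{equation}\label{eq:sweep}
\begin{aligned}
U_j(x)&=\min_d\bigl\{c(\bd,d)-\beta\mu_d+\E_dW_{j-\chi}(x')\bigr\},\\
W_j(x)&=\min\{0,U_j(x)\},
\end{aligned}
\end{equation}
where $\chi=1$ for a drop and $\chi=0$ otherwise. Given $W_{j-1}$, one pass through the states in order of decreasing height computes $U_j$ and $W_j$. We call this pass a \emph{sweep}. Finally, let
\[
V_N^\beta(\bd)=\min_zU_N(\bd,z),\qquad f_N(\beta)=\max_xU_N(x).
\]

The next lemma shows that $M+1$ drops' worth of depth is enough to erase the past. A \emph{round} starts at an epoch. It ends at the first later epoch by which either every modality has been delivered during the round or at least $K$ slots have passed. Its end depends only on the outcomes.

\begin{lemma}\label{lem:round}
From every extended state and under every policy:
(i) a round has at most $M$ drops before its last transmission;
(ii) the outcomes in a round determine the AoI vector at its end;
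(iii) a round has expected length at most $K\max_d\mu_d$.
\end{lemma}
\begin{IEEEproof}
A drop either delivers a modality of largest age or is an \emph{expiry}, meaning that $\max\bd=K$ and $z+Y\ge K$. An expiry resets the clock, so two expiries end at least $K$ slots apart. Hence at most one occurs before the last transmission of the round.

Suppose that a transmission starts $t<K$ slots into the round. Modalities already delivered in the round have age at most $t$. At least one other modality exists, and its age is at least $t+1$. A modality of largest age has therefore not yet been delivered in the round. At most $M-1$ first deliveries precede the last transmission, which proves (i).

At the end of the round, every undelivered modality has age $K$, and the outcomes determine the other ages. This proves (ii). A round has at most $K$ transmissions, which proves (iii).
\end{IEEEproof}

\section{General-Modality Case: Index-Based Threshold Policy}

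\begin{theorem}\label{thm:main}
For every $M$, $K$, $L$, and channel, the following hold.
\begin{enumerate}
\item[(i)] For $N\ge1$, the function $f_N$ is continuous and strictly decreasing, and has a unique root $\beta_N\in[0,1]$.
\item[(ii)] For $\beta\ge\beta_N$, the function $V_N^\beta$ is a $\beta$-potential. Hence $\pi(V_N^\beta,\beta)$ and the greedy policy achieve $\beta$.
\item[(iii)] For $N\ge M+1$,
\begin{equation}\label{eq:rate}
g\le\beta_N\le g+\frac{1-g}{\lfloor N/(M+1)\rfloor}.
\end{equation}
\item[(iv)] A $g$-potential $V$ exists. The index-based threshold policy $\pi(V,g)$, whose common threshold is $g=\lim_N\beta_N$, is optimal. So is the greedy policy of $V$.
\end{enumerate}
\end{theorem}
\begin{proofsketch}
From any state, the scheduler can imitate $n=\lfloor N/(M+1)\rfloor$ consecutive rounds of any other policy. By Lemma~\ref{lem:round}, only the first of them has the wrong ages. This round may be much longer than the others, but after averaging over the starting round it takes a fraction $1/n$ of the time. Appendix~\ref{app:main} has the full proof.
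\end{proofsketch}

\begin{remark}
Unlike the two-modality index of~\cite{ZSJ}, the index~\eqref{eq:index} depends in general on $V$ and $\beta$, and we do not claim a closed form for it. Assertion (iv) could also be obtained from a solution of the Bellman equation. The main content is in (ii) and (iii): a recursion of depth $O(M/\varepsilon)$ replaces that solution, however large the ages or rare the deliveries. No unichain assumption is needed.
\end{remark}

\textbf{Complexity analysis.} For $0<\varepsilon\le1/2$, take $N=(M+1)\lceil2/\varepsilon\rceil$ and find $\beta\in[\beta_N,\beta_N+\varepsilon/2]$ by bisection. This gives a potential and an $\varepsilon$-optimal greedy policy after $O(M\varepsilon^{-1}\log\varepsilon^{-1})$ sweeps. In the single-channel model with $Y\le D$, a sweep takes $O(M^3DK^M)$ operations. For fixed $M$, $D$, and $\varepsilon$, the total time is thus linear in the size of the table $L$.

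\begin{prop}\label{prop:tight}
For every $M$ there is a deterministic instance with $g=0$ and $\beta_N\ge M/(N+M)$ for all $N\ge M$.
\end{prop}

Appendix~\ref{app:props} proves this proposition and the next one, which removes the truncation. Let $L$ be defined on all positive integer vectors, with values in $[0,1]$. Let $g^\infty$ be the optimal cost without truncation, for a receiver that starts empty and pays $1$ per slot until it holds every modality.

Simply capping the ages need not approximate $g^\infty$. For example, take two modalities with reliable unit-time transmissions, and let $L=0$ if $\delta_2$ is even and $L=1$ otherwise. The capped optimum is $0$ for every even $K$, but $g^\infty\ge1/2$. A pessimistic cap does work.

\begin{prop}\label{prop:trunc}
Let $g^K$ be the optimal truncated cost for the function that equals $L(\bd)$ if $\max\bd<K$ and $1$ otherwise. A policy that achieves $\beta$ for this function has untruncated cost at most $\beta$, and $g^K\downarrow g^\infty$.
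\end{prop}

Since~\eqref{eq:rate} is uniform in $K$, depth $O(M/\varepsilon)$ and a sufficiently large $K$ also give error $\varepsilon$ in the untruncated problem.

\section{Two-Modality Case}

Consider first the deterministic model with $M=2$. During a run of modality $1$, a switch leads to the same AoI vector whenever it is made. The terms containing $V$ and $\beta$ therefore cancel in~\eqref{eq:index}. Let $c_{2\to1}(\theta)$ be the cost of $\theta$ additional transmissions of modality $1$ followed by one of modality $2$. After $\theta$ additional transmissions, the index is
\[
\inf_{k\ge1}\frac{c_{2\to1}(\theta+k)-c_{2\to1}(\theta)}{kT_1}.
\]
This is the index of~\cite{ZSJ}, except that they require $\theta+k\le K-1$. Later increments of $c_{2\to1}$ equal $g_1T_1$, so the restriction does not affect the rule when $\beta<g_1$. Theorem~\ref{thm:main}(iv) thus recovers their optimal policy and its threshold.

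A simple exact rule also exists under losses and random delays.

\begin{prop}\label{prop:two}
In the single-channel model with $M=2$, suppose that $(Y,|Z|)$ has the same law under both decisions. For every $L$ there are functions $\alpha_1,\alpha_2:\{1,\dots,K\}\to\mathbb R$ such that sending a modality with the largest $\alpha_m(\delta_m)$ is optimal.
\end{prop}
\begin{IEEEproof}
Take a $g$-potential $V$ and set
\begin{align*}
\alpha_1(a)&=\E\bigl[\,|Z|\,V((a+Y)\wedge K,\;Y\wedge K)\bigr],\\
\alpha_2(b)&=\E\bigl[\,|Z|\,V(Y\wedge K,\;(b+Y)\wedge K)\bigr].
\end{align*}
The two decisions have the same immediate cost, mean duration, and contribution from lost packets. Hence $Q(\bd,1)-Q(\bd,2)=\alpha_2(\delta_2)-\alpha_1(\delta_1)$, and the stated rule is greedy for $V$.
\end{IEEEproof}

\section{Sublinear Computation}

Evaluating $L$ at one AoI vector requires running the predictor on validation data. We now show that most of these evaluations can be avoided. An evaluation and an arithmetic operation each count as one step.

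\begin{theorem}\label{thm:fast}
Let $0<\varepsilon\le1/2$. Consider randomized algorithms that succeed with probability at least $2/3$ on every $L$.
\begin{enumerate}
\item[(i)] In the single-channel model with $Y\le D$ and $\Pb_d(Z\ne\emptyset)\ge p>0$ for all $d$, an $\varepsilon$-optimal policy can be found from
\[
K^{M-2}\,\mathrm{poly}(M,D,1/p,1/\varepsilon,\log K)
\]
evaluations of $L$.
\item[(ii)] In the deterministic model with $T_m\le D$, an $\varepsilon$-optimal periodic schedule can be found in total time
\[
K^{M-2}\,\mathrm{poly}(M,D,1/\varepsilon,\log K).
\]
\item[(iii)] Let $K\ge M$ and $R=\lfloor(K-1)/(M-1)\rfloor$. Even in the deterministic model with unit times, finding a $1/2$-optimal policy needs at least $\frac23R^{M-2}-2$ evaluations in the worst case. Finding an optimal policy needs at least $\frac23R^{M-1}-MR$.
\end{enumerate}
\end{theorem}
\begin{proofsketch}
For (i), we sample each AoI vector with probability inversely proportional to its second smallest entry, and show that no policy can exploit the sampling error. For (ii), we group run lengths into geometric blocks while retaining the exact state that each run reaches. For (iii), we hide a cycle or a single state of zero cost. Appendix~\ref{app:fast} has the full proof.
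\end{proofsketch}

For fixed accuracy and transmission times, two modalities therefore need polylogarithmic time in $K$, and three need nearly linear time. By (iii), for $M\ge3$ some error must be allowed in order to get below the exponent $M-1$ of~\cite{ZSJ}. Assertion (i) bounds the number of evaluations only.

\section{Conclusion}

The common-threshold structure for two modalities extends to any number of modalities and to lossy channels with random delay. A recursion of depth $O(M/\varepsilon)$ constructs an $\varepsilon$-optimal policy of this form. In the deterministic model, the optimal exponent of $K$ in the running time for fixed accuracy is $M-2$. It remains open whether this running time is attainable on lossy channels, and whether the results extend to channels with memory.

\appendices

\section{Proof of Lemma~\ref{lem:potential}}\label{app:potential}

\textbf{Drift argument.} Let $\sigma(T)=\min\{i:S_i\ge T\}$, so $\sigma(T)\le T$. For every $y>0$,
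\[
0\le\E S_{\sigma(T)}-T\le y+T\max_d\E_d[Y\one\{Y>y\}].
\]
Since the means are finite, every policy satisfies
\begin{equation}\label{eq:overshoot}
\E S_{\sigma(T)}=T+o(T).
\end{equation}
Let $\mathcal F_i$ be the history at $S_i$. Suppose that a uniformly bounded adapted process $\Phi_i$ satisfies
\begin{equation}\label{eq:drift}
\E[c(\bd_i,d_i)-\beta\mu_{d_i}+\Phi_{i+1}\mid\mathcal F_i]\le\Phi_i.
\end{equation}
Optional stopping and $L\ge0$ give $\E C(T)\le\beta\,\E S_{\sigma(T)}+O(1)$. By~\eqref{eq:overshoot}, the policy achieves $\beta$. For the greedy policy, take $\Phi_i=V(\bd_i)$.

\textbf{Fixed decisions.} Repeat $d$ from $\bd$, and let
\[
u(\bd)=\sum_{i<K}\bigl(\E c(\bd_i,d)-g_d\mu_d\bigr).
\]
Then $u(\bd)=c(\bd,d)-g_d\mu_d+\E_du(\bd')$. Thus repeating $d$ achieves $g_d$, which settles the case $\min_dg_d\le\beta$. Moreover, uniformly over bounded stopping times,
\begin{equation}\label{eq:wald}
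\E\sum_{i<\tau}(c(\bd_i,d)-\beta\mu_d)=(g_d-\beta)\mu_d\E\tau+O(1).
\end{equation}

\textbf{The index rule.} Assume that $g_d>\beta$ for all $d$. With $d$ repeated and $\tau$ bounded, define
\[
J_d(\bd)=\inf_{\tau\ge0}\E\Bigl[\sum_{i<\tau}(c(\bd_i,d)-\beta\mu_d)+B_d(\bd_\tau)\Bigr].
\]
This is finite by~\eqref{eq:wald}. As the decreasing limit of the finite-horizon stopping values, it satisfies
\begin{equation}\label{eq:stop}
J_d(\bd)=\min\{B_d(\bd),\;c(\bd,d)-\beta\mu_d+\E_dJ_d(\bd')\}.
\end{equation}
By~\eqref{eq:index}, $\gamma_d(\bd)<\beta$ holds exactly when $J_d(\bd)<B_d(\bd)$.

We claim that $J_d\le V$. Let $\tau^*$ be the first $i$ with $V(\bd_i)\ge B_d(\bd_i)$. Before $\tau^*$, the potential inequality forces $V(\bd_i)\ge Q(\bd_i,d)$. Hence, for every $k$,
\[
V(\bd)\ge\E\Bigl[\sum_{i<\tau^*\wedge k}(c(\bd_i,d)-\beta\mu_d)+V(\bd_{\tau^*\wedge k})\Bigr].
\]
By~\eqref{eq:wald}, this implies $\E\tau^*<\infty$. The right side is at least $J_d(\bd)-\|V-B_d\|_\infty\Pb(\tau^*>k)$. Letting $k\to\infty$ proves the claim.

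Now run $\pi(V,\beta)$ and set $\Phi_i=J_{d_{i-1}}(\bd_i)$. If the policy repeats $d$, then $J_d(\bd_i)<B_d(\bd_i)$, and~\eqref{eq:stop} gives~\eqref{eq:drift}. If it switches from $d$ to $e$, then $J_d(\bd_i)=B_d(\bd_i)=Q(\bd_i,e)$, and $J_e\le V$ gives~\eqref{eq:drift}.\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

An \emph{$N$-plan} is a policy with a stopping rule that makes at least one transmission and stops no later than the end of the $N$th drop. Heights lie in $\{1,\dots,2K-1\}$, so an $N$-plan makes at most $2KN$ transmissions. Backward induction in~\eqref{eq:sweep} gives
\begin{equation}\label{eq:plans}
U_N(x)=\min_{N\text{-plans from }x}\E[\text{cost}-\beta\cdot\text{duration}],
\end{equation}
where plans may be randomized and history-dependent.

\textbf{Assertion (i).} The affine functions of $\beta$ in~\eqref{eq:plans} have slopes between $-2KN\max_d\mu_d$ and $-1$. So $f_N$ is continuous and strictly decreasing. Since $0\le L\le1$, we have $f_N(0)\ge0\ge f_N(1)$.

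\textbf{Assertion (ii).} If $\beta\ge\beta_N$, then $U_N\le0$ everywhere, so $W_N=U_N$. Also $W_{N-1}\ge W_N$, by~\eqref{eq:plans} and $W_0=0$. Therefore~\eqref{eq:sweep} gives
\begin{align*}
U_N(\bd,z)&\ge\min_d\{c(\bd,d)-\beta\mu_d+\E_dU_N(x')\}\\
&\ge\min_d\{c(\bd,d)-\beta\mu_d+\E_dV_N^\beta(\bd')\}.
\end{align*}
The last line does not depend on $z$. Minimize over $z$ and apply Lemma~\ref{lem:potential}.

\textbf{Assertion (iii).} Assertion (ii) gives $g\le\beta_N$. For the upper bound, put $n=\lfloor N/(M+1)\rfloor$ and $\beta=\beta_N$, and fix $x^*$ with $U_N(x^*)=0$.

Take any policy $\pi$ and initial state $\bd$. Divide the trajectory into consecutive rounds, starting at $0=R_0<R_1<\cdots$. Let $\ell_i$ and $C_i$ be the length and cost of round $i$, and let $\mathcal G_i$ be the history at $R_i$.

For each realization of $\mathcal G_i$, define a plan from $x^*$ as follows. It appends the outcomes that it observes to this history, makes the decisions that $\pi$ would make, and stops after $n$ rounds. By Lemma~\ref{lem:round}(i), at most $n(M+1)-1\le N-1$ drops precede its last transmission, so it is an $N$-plan.

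Outcome laws do not depend on the ages. The plan's decisions and outcomes therefore have the same law as those of $\pi$ given $\mathcal G_i$, and we couple them to be equal. The plan's first round costs at most $\ell_i$. By Lemma~\ref{lem:round}(ii), its AoI vectors agree with those of $\pi$ from then on. Since $U_N(x^*)=0$, \eqref{eq:plans} yields
\begin{equation}\label{eq:window}
\beta_N\E\Bigl[\sum_{k=0}^{n-1}\ell_{i+k}\Bigm|\mathcal G_i\Bigr]
\le\E\Bigl[\ell_i+\sum_{k=1}^{n-1}C_{i+k}\Bigm|\mathcal G_i\Bigr].
\end{equation}

Let $I=\min\{i:R_i\ge T\}$, a stopping time bounded by $T$. We have $T\le R_I\le S_{\sigma(T+K)}$. By~\eqref{eq:overshoot} and Lemma~\ref{lem:round}(iii), each fixed $k\ge0$ satisfies $\E R_{I+k}=T+o(T)$ and $\E R_k=O(1)$. Consequently,
\begin{align*}
\E\sum_{i<I}\ell_{i+k}&=\E[R_{I+k}-R_k]=T+o(T),\\
\E\sum_{i<I}C_{i+k}&\le\E[C(T)+R_{I+k}-T]=\E C(T)+o(T).
\end{align*}
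Multiply~\eqref{eq:window} by the $\mathcal G_i$-measurable indicator of $\{i<I\}$, take expectations, and sum over $i$. This gives
\[
n\beta_NT\le T+(n-1)\E C(T)+o(T).
\]
Hence $n\beta_N\le1+(n-1)\bar L_\pi(\bd)$. Taking the infimum over $\pi$ and $\bd$ proves~\eqref{eq:rate}.

\textbf{Assertion (iv).} For each map $\kappa:\mathcal K\to\mathcal D$, the pairs $(V,\beta)$ with $\beta\ge0$ and $V(\bd)\ge Q(\bd,\kappa(\bd))$ for all $\bd$ form a polyhedron. Its projection onto the $\beta$-axis is closed. There are finitely many maps $\kappa$, so the set of $\beta$ that admit a $\beta$-potential is closed. It contains every $\beta_N$, and hence their limit $g$. Lemma~\ref{lem:potential} completes the proof.\hfill\IEEEQED

\section{Proofs of Propositions~\ref{prop:tight} and~\ref{prop:trunc}}\label{app:props}

\textbf{Proposition~\ref{prop:tight}.} Take unit times and $K=M+1$. Let $L=0$ on the $M$ vectors of the round-robin cycle $1,\dots,M$, and $L=1$ elsewhere. Then $g=0$.

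Consider a realization of an $N$-plan from $(K\one,0)$ with $u$ slots of cost $1$ and $v>0$ slots of cost $0$. The first $M$ slots cost $1$. So $u\ge M$, and the zero-cost slots form at most $u-M+1$ intervals. Every zero-cost state has height $M$, so a transition inside such an interval is a drop. There are at most $N-1$ of these transitions. Thus $v\le N+u-M$, and
\[
\frac{u}{u+v}\ge\frac{u}{2u+N-M}\ge\frac{M}{N+M}.
\]
If $v=0$, the ratio is $1$. By~\eqref{eq:plans}, $f_N(M/(N+M))\ge0$.\hfill\IEEEQED

\textbf{Proposition~\ref{prop:trunc}.} Give a missing feature age $\infty$, which is truncated to $K$. Along any sequence of outcomes, the truncated cost of each slot dominates its untruncated cost and is non-increasing in $K$. This proves the first claim and shows that $g^K\ge g^{K+1}\ge g^\infty$.

Now fix a policy $\pi$ for the untruncated problem, a horizon $T$, and $K>T$. Run $\pi$ until $S_{\sigma(T)}$, restart it as if the receiver were empty, and repeat. Consider slot $t<T$ of one repetition. If every modality has been delivered in this repetition, the true ages equal the simulated ages and are below $K$. Otherwise the simulated cost is $1$. In both cases the truncated cost is at most the simulated cost. The renewal reward theorem gives
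\[
g^K\le\frac{\E_\pi C(T)+\E S_{\sigma(T)}-T}{T}.
\]
Let $K\to\infty$ and then $T\to\infty$, use~\eqref{eq:overshoot}, and take the infimum over $\pi$.\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:fast}}\label{app:fast}

For (i) and (ii), we obtain failure probability at most $1/6$ and the stated bounds in expectation. Aborting at six times the expectation bound gives the theorem by Markov's inequality.

\subsection{Proof of Assertion (i)}
Let $n(\bd)$ be the lowest-numbered modality of smallest age, $a(\bd)$ its age, and $b(\bd)$ the smallest age among the others. Call a transmission a \emph{trial} if $d\ne n(\bd)$. Then
\begin{equation}\label{eq:b}
b(\bd')=\begin{cases}(a(\bd)+Y)\wedge K&\text{after a successful trial},\\(b(\bd)+Y)\wedge K&\text{otherwise}.\end{cases}
\end{equation}

\textbf{Sampling.} Set
\begin{gather*}
A=D\lceil p^{-1}\ln(4D/\varepsilon)\rceil,\qquad\eta=\varepsilon p^2/(60D),\\
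\Lambda=6D^2\eta^{-2}\ln(12K^M).
\end{gather*}
Independently mark each $\bd$ with $a(\bd)\le A$ with probability $\rho(\bd)$, where $\rho=\min\{1,\Lambda/b\}$ if $b<K$ and $\rho=1$ if $b=K$. The expected number of marks is at most
\[
M^2A\Lambda K^{M-2}(1+\ln K)+MA.
\]
For a marked $\bd$, compute $\hat c(\bd,d)=c(\bd,d)/\rho(\bd)$ for all $d$ from $D$ evaluations of $L$. Elsewhere put $\hat c=0$. Let
\[
\xi(\bd,d)=\hat c(\bd,d)-c(\bd,d)\one\{a(\bd)\le A\}.
\]
These variables are centered and independent across $\bd$. They vanish if $b=K$, and satisfy $|\xi|\le Db/\Lambda\le\eta b$ and $\operatorname{Var}\xi\le D^2b/\Lambda$.

\textbf{Error within one scale.} Let $\psi(\bd)$ be the largest power of two not exceeding $b(\bd)$. From $\bd$, repeat $n(\bd)$ until $\psi$ changes or $b=K$. Let $\Phi(\bd)$ be the expected sum of $\xi$ over these transmissions, given the marks. In particular, $\Phi=0$ when $b=K$.

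During this process $n(\cdot)$ is constant, and $b$ strictly increases while staying below $2b(\bd)$. Thus $\Phi(\bd)$ is a combination of independent variables $\xi(\cdot,n(\bd))$ with deterministic weights in $[0,1]$ whose sum is at most $b(\bd)$. Its variance is at most $2D^2b(\bd)^2/\Lambda$, and each term is at most $2Db(\bd)/\Lambda$ in absolute value. Bernstein's inequality gives
\[
\Pb\bigl(|\Phi(\bd)|>\eta b(\bd)\bigr)\le2e^{-\eta^2\Lambda/(6D^2)}=\frac1{6K^M}.
\]
With probability at least $5/6$, therefore, $|\Phi|\le\eta b$ everywhere. Fix marks with this property.

\textbf{Error along any policy.} Consider the first $k$ transmissions of any policy, and write $a_i=a(\bd_i)$ and $b_i=b(\bd_i)$. Below, $O(1)$ means bounded in $k$. Any $j$ consecutive transmissions all fail with probability at most $(1-p)^j$. Hence, for $i\ge K$,
\begin{equation}\label{eq:a}
\E a_i\le D/p,\qquad\Pb(a_i>A)\le\varepsilon/(4D).
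\end{equation}
Let $X$ be the sum of $b_i$ over successful trials. Summing the increments in~\eqref{eq:b} gives $X\le K+kD+\sum_{i<k}a_i$, so $\E X\le2Dk/p+O(1)$. Each trial succeeds with conditional probability at least $p$. Therefore
\begin{equation}\label{eq:trials}
\E\sum_{\text{trials}}b_i\le2Dk/p^2+O(1).
\end{equation}
Call a transmission a \emph{crossing} if it is not a trial and it increases $\psi$. A crossing increases $\psi$ by at least $b_{i+1}/4$. On the other hand, $\psi$ decreases only at successful trials, and then by at most $b_i$. Hence
\begin{equation}\label{eq:cross}
\E\sum_{\text{crossings}}b_{i+1}\le4(K+\E X)\le8Dk/p+O(1).
\end{equation}

Put $e_i=\xi(\bd_i,d_i)+\Phi(\bd_{i+1})-\Phi(\bd_i)$. At a trial, $|e_i|\le\eta(3b_i+D)$. At any other transmission, the definition of $\Phi$ shows that $e_i$ has the same conditional mean as $\Phi(\bd_{i+1})\one\{\text{crossing}\}$. The terms $\Phi$ telescope, so~\eqref{eq:trials} and~\eqref{eq:cross} give
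\[
\Bigl|\E\sum_{i<k}\xi(\bd_i,d_i)\Bigr|\le\frac{15\eta D}{p^2}k+O(1)=\frac\varepsilon4k+O(1).
\]
Together with~\eqref{eq:a} and $c\le D$, this yields
\begin{equation}\label{eq:uniform}
\Bigl|\E\sum_{i<k}(\hat c-c)(\bd_i,d_i)\Bigr|\le\frac\varepsilon2k+O(1).
\end{equation}

\textbf{Choosing the policy.} Consider a stationary deterministic policy and one of its recurrent classes, with stationary state--decision law $\nu$. Its average cost in this class is $\E_\nu c/\E_\nu\mu$. By Theorem~\ref{thm:main}(iv), the minimum of these finitely many ratios is $g$. By~\eqref{eq:uniform} and $\E_\nu\mu\ge1$, replacing $c$ with $\hat c$ changes each ratio by at most $\varepsilon/2$.

Choose a policy and class that minimize the estimated ratio, and run the policy on a simulated AoI vector started in that class. The simulated and true vectors agree after $K$ slots. The resulting policy achieves $g+\varepsilon$.

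\subsection{Proof of Assertion (ii)}
We use~\cite[Theorem 1.1]{BNW}. Given a source in a directed graph with $n_0$ vertices, $m_0$ edges, and integer weights at least $-W$, where $W\ge2$, a Las Vegas algorithm returns a shortest-path tree or a negative cycle in expected time $O(m_0\log^8n_0\log W)$. With an added source joined to all vertices, it finds a negative cycle whenever one exists.

\textbf{Moves.} Following~\cite{ZSJ}, a \emph{switching state} $s=(m,n,v)$ describes the moment at which $n$ is delivered directly after $m\ne n$. These two ages are known, and $v\in\{1,\dots,K\}^{M-2}$ lists the others. A \emph{move} $(\theta,e)$ sends $n$ another $\theta$ times and then sends $e\ne n$ once. It has duration $\tau=\theta T_n+T_e$, and we denote its cost by $c_s(\theta,e)$. Define
\[
\varphi(m,n,v)=(m,n,(v+T_m\one)\wedge K).
\]
If the move $(0,e)$ leads from $s$ to $s_e$, then $(\theta,e)$ leads to $\varphi^\theta(s_e)$.

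Repeating a closed walk of moves achieves its ratio of cost to duration, from any initial state. Conversely, an optimal stationary policy eventually follows a cycle. Thus either $g=\min_dg_d$, or $g$ is the ratio of a closed walk of moves. In the second case each move has $\theta<K$: after $K-1$ repetitions, a further repetition leaves the state unchanged, so a stationary policy that made it would never switch.

\textbf{Blocks.} Let $k=\lceil9/\varepsilon\rceil$. Cover $\{0,\dots,K-1\}$ by consecutive blocks $[\theta_0,\theta_0+2^i)$, where $2^i$ is the largest power of two not exceeding $1+\theta_0/(kD)$. There are $O(kD\log K)$ blocks.

Fix $s$, $e$, and a block, and put $\tau_0=\theta_0T_n+T_e$. For $\theta$ in the block, $0\le\tau-\tau_0\le\tau_0/k$. If the block is not a singleton, then $\theta_0\ge kD$, and so $T_e\le\tau_0/k$. The moves $(\theta,e)$ and $(\theta_0,e)$ agree in their first $\theta_0T_n$ slots. In all cases, therefore,
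\[
|c_s(\theta,e)-c_s(\theta_0,e)|\le2\tau_0/k.
\]

Estimate $c_s(\theta_0,e)/\tau_0$ by averaging $L$ over independent uniform slots of the move $(\theta_0,e)$. The AoI vector of a given slot is computed in $O(M)$ steps. Round the estimate to the nearest multiple $\hat r$ of $1/k$. There are $F=O(M^3K^{M-2}kD\log K)$ estimates. By Hoeffding's inequality, $O(k^2\log F)$ samples for each make all of them accurate to $1/k$ with probability at least $5/6$. In this event, for all $\beta\in[0,1]$ and all $\theta$ in the block,
\begin{equation}\label{eq:edge}
\bigl|c_s(\theta,e)-\beta\tau-(\hat r-\beta)\tau_0\bigr|\le4\tau/k.
\end{equation}

\textbf{A sparse graph.} The moves in a block reach different states. We represent these states by the standard doubling construction. For $\beta\in\{0,1/k,\dots,1\}$, let $G_\beta$ have vertices $(s,i)$ with $0\le i\le\log_2K$, and the following edges.
\begin{itemize}
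\item For $i\ge1$, edges of weight $0$ lead from $(s,i)$ to $(s,i-1)$ and to $(\varphi^{2^{i-1}}(s),i-1)$.
\item For each $s$, $e$, and block $[\theta_0,\theta_0+2^i)$, an edge of integer weight $k(\hat r-\beta)\tau_0$ leads from $(s,0)$ to $(\varphi^{\theta_0}(s_e),i)$.
\end{itemize}
The graph has $O(F)$ edges, with weights of size $O(kKD)$. An edge of the second kind, followed by a descent to level $0$, selects one $\theta$ in the block and ends at $(\varphi^\theta(s_e),0)$. Every $\theta$ in the block can be selected. Closed walks in $G_\beta$ thus correspond to closed walks of moves.

By~\eqref{eq:edge}, a negative cycle in $G_\beta$ gives a schedule of average cost below $\beta+4/k$. Conversely, if a closed walk with all $\theta<K$ has ratio $g$ and $\beta>g+4/k$, then $G_\beta$ has a negative cycle.

Run the algorithm of~\cite{BNW} on all $k+1$ graphs, and let $\hat\beta$ be the least value that yields a negative cycle. Compute every $g_d$ exactly, using at most $MD$ evaluations. If no negative cycle is found or $\min_dg_d\le\hat\beta+4/k$, return the best fixed modality. Otherwise return the list of moves of the cycle found at $\hat\beta$.

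The returned cost never exceeds $\min_dg_d$, so it is optimal if $g=\min_dg_d$. If $g+5/k>1$, every policy is $\varepsilon$-optimal. In the remaining case $\hat\beta\le g+5/k$, and the returned cost is at most $g+9/k\le g+\varepsilon$. The expected time is $F\cdot\mathrm{poly}(M,k,\log(KD))$, as required.

\subsection{Proof of Assertion (iii)}
For $r\in\{1,\dots,R\}^M$, consider the periodic schedule that sends modality $m$ exactly $r_m$ times in a row, in the order $1,\dots,M$. Let $\Omega_r$ be the set of AoI vectors on its cycle. No age exceeds $1+(M-1)R\le K$. Let $L_r$ be $0$ on $\Omega_r$ and $1$ elsewhere, so that $g=0$.

A vector in $\Omega_r$ has a unique modality $n$ of age $1$. With indices modulo $M$, it satisfies $\delta_{n-j-1}-\delta_{n-j}=r_{n-j}$ for $j=1,\dots,M-2$. Each AoI vector therefore lies in at most $R^2$ of the sets $\Omega_r$.

Take an algorithm that makes at most $q$ evaluations. Fix its random bits, run it on $L\equiv1$, and let $\pi$ be its output. The algorithm has the same output on $L_r$ for all but at most $qR^2$ values of $r$. For $\pi$ to be $1/2$-optimal for $L_r$, its lower limiting expected frequency of visits to $\Omega_r$, from a fixed initial state, must be at least $1/2$. These frequencies sum to at most $R^2$, so at most $2R^2$ values of $r$ qualify. Averaging over $r$ and the random bits gives $2/3\le(q+2)/R^{M-2}$.

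For exact optimality, consider the $R^{M-1}$ vectors $\omega$ with $\omega_M=1$ and $\omega_m-\omega_{m+1}\in\{1,\dots,R\}$ for $m<M$. Let $L_\omega$ be $0$ at $\omega$ and $1$ elsewhere. Each $\omega$ lies on one of the cycles above, whose period is at most $MR$. An optimal policy must therefore visit $\omega$ with lower limiting expected frequency at least $1/(MR)$. One policy can do this for at most $MR$ vectors. The same argument now gives $2/3\le(q+MR)/R^{M-1}$.\hfill\IEEEQED

\end{document}
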